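# Round-Regret Tradeoffs for Collaborative Bandits with Known Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regret minimization in the collaborative learning model when the $K$ agents know the means of the arms but not which arm has which mean. We ask how many rounds are needed to come within a factor $\tilde O(K^{1/\kappa})$ of the usual gap-dependent regret. The answer is exactly $\lceil 2\kappa\rceil$ for $1<\kappa\le 7/2$. In general it is $\kappa+2\kappa^{1/2}+2\kappa^{1/4}+\cdots$, with about $\log\log\kappa$ terms, up to an additive $O(\log\log\kappa)$. It does not grow with the time horizon or the number of arms.

## 1 Introduction

Agents who face the same bandit problem can share the cost of exploration, but only by communicating. Karpov and Zhang (2024) quantified this tension in the collaborative learning (CL) model. With $K$ agents, $T$ time steps and $R$ rounds, they showed that the regret exceeds the centralized regret by a factor $\tilde\Theta(\min\{K,(KT)^{1/R}\})$ in the worst case.

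Their proof starts from an algorithm and chooses a two-armed input whose gap fits badly with the algorithm's round lengths. None of these inputs is hard in itself. Agents who know the gap can test both arms in one round and start the second round on the winner. In this paper we reverse the quantifiers: *is there one input that is hard for every algorithm with few rounds, and how hard can it be?*

We first define the problem and the model, and then state our results.

**Regret Minimization in MAB.** An input $I$ for multi-armed bandits (MAB) consists of $N\ge2$ arms. Arm $a$ gives i.i.d. rewards in $[0,1]$ with mean $\mu_a$. The best arm $\star$ is unique, and a pull of arm $a$ incurs regret $\Delta_a=\mu_\star-\mu_a$. For a set $S$ of arms, let $h(S)=\sum_{a\in S\setminus\{\star\}}1/\Delta_a$.

Throughout, the algorithm may depend on the list of means, and the arms are presented to it in a uniformly random order.

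**The Collaborative Learning Model.** Each of $K\ge2$ agents pulls one arm in each of $T$ time steps. The steps are divided into at most $R$ rounds. Within a round, an agent may adapt to its own rewards. Between rounds, the agents share all observations and choose the length of the next round. The first length is chosen at the start, and shared randomness is allowed. Regret is summed over the agents. We define
$$\mathrm{Reg}^*_{K,R}(I)=\sup_T\ \inf_{\mathcal A}\ \mathbb E[\mathrm{Reg}(\mathcal A(I,T))],\qquad H=K+h(I).$$
The term $K$ in $H$ accounts for the first time step, which no communication can improve. The following fact, proved in Appendix B, explains the other term.

**Fact 1.** *On Bernoulli arms with means in $[1/4,3/4]$, a single agent has expected regret $\Omega(h(I))$ for all large $T$. Hence $K$ agents have regret $\Omega(h(I))$ with unlimited communication and $\Omega(Kh(I))$ with none.*

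For $\kappa>1$, let $R^*(\kappa)$ be the least $R$ for which there is a constant $c$ with
$$\mathrm{Reg}^*_{K,R}(I)\le c\,K^{1/\kappa}H\log^cH\qquad\text{for all $K$ and $I$.}$$
Here $\log$ has base 2. In our bounds, a tilde hides powers of $\log H$ and never a dependence on $T$.

**The Batched Learning Model.** An algorithm is *batched* if all pulls of a round are chosen when the round begins. Karpov and Zhang observe that such pulls can be divided among any number $K'$ of agents. Rounding adds at most $K'$ regret per round.

**Our Results.** Define
$$F(\kappa)=\kappa+2\sum_{j\ge1}\big(\kappa^{2^{-j}}-1\big).$$

**Theorem 2.** *For $1<\kappa\le7/2$ we have $R^*(\kappa)=\lceil2\kappa\rceil$. For every $\kappa\ge2$,*
$$F(\kappa)-\log\log\kappa-6\ \le\ R^*(\kappa)\ \le\ F(\kappa)+5\log\log\kappa+15 .$$

The theorem follows from a lower bound (Theorem 3) and an algorithm (Theorem 9). These have the following consequences.

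1. For $2\le R\le6$, the hardest input has regret $\tilde\Theta(K^{2/R}H)$. In particular, a single communication step can be useless even when all means are known. For large $R$ the exponent of $K$ is $1/(R-(2+o(1))\sqrt R)$.
2. Regret $\tilde O(H)$ on every input takes $\Theta(\log K/\log\log K)$ rounds, whatever the horizon.
3. Communication and local adaptivity help *together*. The tradeoff of Karpov and Zhang is attained, up to logarithms, by either a batched algorithm or an algorithm that never communicates. With known means and any fixed $R\ge3$, both kinds can lose a polynomial factor in $K$ (Corollary 10).

The lower bound faces an obstacle that does not arise with two arms. The agents can find a good arm long before they find the best one. Most agents can then play that arm cheaply during a very long round, while the others explore adaptively. We therefore bound the quality of the best known arm and the length of each round in a joint induction. The algorithm exploits the same effect repeatedly, which produces the nested square roots.

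## 2 Related Work

**Work in the Collaborative Learning Model.** Hillel et al. (2013) and Tao, Zhang, and Zhou (2019) studied best arm identification. The latter paper is, with Karpov and Zhang (2024), the closest to ours. It shows that a given time budget makes the round complexity depend on $K$ instead of the smallest gap, and it gives an $R$-round algorithm that loses a factor $\tilde O(K^{1/R})$. We borrow its pyramid-shaped inputs and its plan of first reducing to at most $K$ arms. Its lower bound relies on the time budget to limit the lengths of the rounds, and we have no such budget. Wang, Hu, Chen, and Wang (2020) studied the total communication needed for near-optimal regret.

**Work in the Batched Learning Model.** Tradeoffs between batches and regret for unknown means are due to Perchet et al. (2016), Gao et al. (2019), and Esfandiari et al. (2021). Our short rounds use their batched elimination. Jin, Zhang, and Zhou (2025) gave instance-sensitive batch bounds for best arm identification.

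**Other Work in Bandit Learning.** For one agent, knowing the means permits regret bounded in $T$ (Lai and Robbins 1984; Bubeck, Perchet, and Rigollet 2013). Our sequential test belongs to this line of work. Staying with a random arm until it disappoints is a classical strategy for infinitely many arms (Berry et al. 1997). Wang, Proutiere, et al. (2020) let one agent explore while the others play its recommendation. Simchowitz, Jamieson, and Recht (2017) used exchanges of two arms to prove lower bounds over permutations of a fixed input. We are not aware of an earlier round-regret tradeoff for known means in the CL model.

## 3 The Lower Bound

Define
$$z_0=1,\qquad z_r=\max_{0\le i<r}\ (r-i+2)\,\frac{z_i}{1+z_i}.\tag{1}$$
This sequence is increasing, satisfies $z_r\le r+2$, and begins $1,\frac32,2,\frac52,3,\frac{18}5$.

**Theorem 3.** *Let $2\le R\le\frac12\log K$. There is an input $I$ of Bernoulli arms, with means in $[1/4,1/2]$ and $K\le h(I)=O(K^2\log^2K)$, and there is $T_0=O(RK^4\log K)$, with the following property. For every $T\ge T_0$, every $R$-round $K$-agent algorithm has expected regret*
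$$\Omega\left(\frac{K^{1/z_{R-2}}}{R^3\log^2K}\cdot H\right)\quad\text{on } I.$$

The growth of $z_r$ is bounded in Appendix C.

**Lemma 4.** *If $z_r\ge\kappa\ge1$, then $r\ge F(\kappa)-\log\log\max\{\kappa,2\}-8$.*

The remainder of this section proves Theorem 3.

### 3.1 The Setup

**Notations.** We number the rounds $0,\dots,R-1$, allowing empty rounds at the end. In the table, $0\le r\le R-2$.

| Notation | Definition |
|---|---|
| $\rho,\ B$ | $\rho=K^{1/z_{R-2}}$ and $B=K/\rho$ |
| $\Lambda,\ Z$ | $\Lambda=1200\ln K$ and $Z=\lceil\Lambda K^2\rceil$ |
| $m(x)$ | $Z^2/(\Lambda x^2)$, too few pulls to detect a gap of $x/Z$ |
| $\ell_r,\ w_r$ | $\ell_r=K^{1/z_r}/\rho$ and $w_r=\sqrt{B\ell_r}$ |
| $t_0,\ t_{r+1}$ | $t_0=\lfloor Z/(4B)\rfloor$ and $t_{r+1}=\lfloor m(w_r)\rfloor$ |
| $n_a^r$ | total number of pulls of arm $a$ in rounds $0,\dots,r$ |

We have $\rho\ge K^{1/R}\ge4$ and $1\le\ell_r\le w_r\le B$. Both floors are at least 1, so each loses at most a factor 2. We set $T_0=RZ^2/\Lambda$, which is at least $\sum_rt_r$.

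### 3.2 The Hard Input

The best arm has mean $1/2$. For each power of two $x$ with $1\le x\le B$, there are $x$ arms of gap $x/Z$, which form *level $x$*. Together with the best arm, these form the *pyramid*, which has at most $2B$ arms. There are also $Z$ *filler* arms of mean $1/4$. Thus $4Z\le h(I)\le H=O(Z\log K)$.

For real $x\in[1,B]$, let $\bar x$ be the largest power of two not exceeding $x$, and fix an arm $a(x)$ in level $\bar x$. Exactly $\bar x$ arms are better than $a(x)$. We always name arms by their true identities and treat their random order as part of the algorithm's coins.

Fix an algorithm and write its expected regret as $\gamma\rho Z/\Lambda$. It suffices to prove $\gamma=\Omega(R^{-3})$. By symmetry, all arms in a level have the same expected number of pulls. Hence
$$\mathbb E[\text{pulls of }a(x)]\le\frac{\gamma\rho Z}{\Lambda}\cdot\frac{Z}{\bar x^2}\le4\gamma\rho\,m(x).\tag{2}$$

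### 3.3 Indistinguishable Arms

Let $P_{k,s}^{r}(b)$ be the event that round $r$ has an $s$-th step and agent $k$ pulls $b$ in that step. The next lemma says that an agent cannot favor a good arm that has rarely been pulled.

**Lemma 5.** *Let $x\in[1,B]$, $a=a(x)$, $\Delta_b\le x/Z$ and $s\le m(x)$. Let $\mathcal E$ be an event, determined at the end of round $r$, on which $n_a^r,n_b^r\le m(x)$. Then*
$$\Pr[\mathcal E\cap P^{r+1}_{k,s}(b)]\le e\Pr[P^{r+1}_{k,s}(a)]+K^{-3}.$$

*Proof.* We use the single-agent projection of Karpov and Zhang. The *view* consists of all coins, the transcript of rounds $0,\dots,r$, and the first $s-1$ pulls of agent $k$ in round $r+1$. It determines the event $E=\mathcal E\cap P_{k,s}^{r+1}(b)$.

Let $\Pr'$ be the law obtained by exchanging the reward distributions of $a$ and $b$. Since the order of the arms is uniform,
$${\Pr}'[E]\le{\Pr}'[P_{k,s}^{r+1}(b)]=\Pr[P_{k,s}^{r+1}(a)].$$
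The log-likelihood ratio $Y=\ln(d\Pr/d\Pr')$ of the view has one term for each pull of $a$ or $b$. On $E$ there are at most $3m(x)$ terms.

Put $d=x/Z$. Each term lies in $[-4d,4d]$ and has conditional mean at most $6d^2$ under $\Pr$. The first $3m(x)$ conditional means therefore sum to at most $18/\Lambda\le1/2$. By the maximal Hoeffding inequality (Appendix A),
$$\Pr[E\cap\{Y>1\}]\le\exp\left(-\frac{2(1/2)^2}{3m(x)\cdot64d^2}\right)=e^{-\Lambda/384}\le K^{-3}.$$
Finally, $\Pr[E\cap\{Y\le1\}]\le e\Pr'[E]$. ∎

### 3.4 The Lower Bound Proof

**Intuition.** The filler arms force round 0 to be so short that it reveals almost nothing about the order inside the pyramid. After round $r$, the agents have not recognized any arm better than level $\ell_r$. Each pull then costs about $\ell_r/Z$, so they can afford only $t_{r+1}$ steps in the next round. In that time, a single agent cannot tell apart arms with gaps below $w_r/Z$. Among those arms progress is as slow as in the batched model, which limits what can be recognized later.

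Let $\mathcal C_r$ be the event that round $i$ has fewer than $t_i$ steps for every $i\le r$. Since $T\ge T_0$, the event $\mathcal C_{R-1}$ is empty. For $r\le R-2$, let $\mathcal G_r$ be the event that $\mathcal C_r$ holds and $n_b^r\le m(\ell_r)$ for every arm $b$ with $\Delta_b\le\ell_r/Z$.

**The First Round Is Short.**

**Claim 6.** $\Pr[\text{not }\mathcal C_0]\le\gamma$.

*Proof.* Fix all coins except the order of the arms, and suppose round 0 has at least $t_0$ steps. Until an agent first pulls a pyramid arm, its run can be coupled with a run in which all arms are fillers. The positions pulled in the latter run are independent of the order. So the agent meets the pyramid within $t_0$ steps with probability at most $t_0\cdot2B/Z\le1/2$.

The conditional expected regret is thus at least $Kt_0/8\ge\rho Z/64$. It follows that $\Pr[\text{not }\mathcal C_0]\le64\gamma/\Lambda\le\gamma$. ∎

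**Short Rounds Keep the Good Arms Hidden.**

**Claim 7.** *For $r\le R-2$, we have $\Pr[\mathcal C_r\setminus\mathcal G_r]\le2R^2(22\gamma+K^{-2})$.*

*Proof.* Set $x_i=\ell_r(\rho\ell_r)^{(r-i)/2}$ for $0\le i\le r$. For $i<r$, Equation (1) gives
$$x_i^2=\frac{K^{(r-i+2)/z_r}}{\rho^2}\le\frac{K^{1+1/z_i}}{\rho^2}=w_i^2 .$$
Thus all $x_i$ lie in $[1,B]$, and $t_{i+1}\le m(x_i)$ for $i<r$.

Fix $b$ with $\Delta_b\le\ell_r/Z$. Let $D_i=\{b\}\cup\{a(x_j):i\le j<r\}$. Every arm of $D_i$ has gap at most $x_i/Z$. Let $\mathcal F_i$ be the event that $\mathcal C_i$ holds and $n_c^i\le m(x_i)$ for all $c\in D_i$. Since $Kt_0\le m(B)\le m(x_0)$, we have $\mathcal F_0=\mathcal C_0$.

Suppose $\mathcal F_i$ and $\mathcal C_{i+1}$ hold but $\mathcal F_{i+1}$ fails. Then, in the first $t_{i+1}$ steps of round $i+1$, some $c\in D_{i+1}$ receives more than
$$m(x_{i+1})-m(x_i)\ge\tfrac12\rho\ell_r\,m(x_i)$$
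pulls. Apply Lemma 5 with $x=x_i$ and $\mathcal E=\mathcal F_i$, and sum over agents and steps. By (2), the expected number of these pulls of a fixed $c$, counted on $\mathcal F_i$, is at most $(4e\gamma\rho+K^{-2})m(x_i)$. By Markov's inequality, the probability for this $c$ is at most $(22\gamma+K^{-2})/\ell_r$.

There are at most $R^2$ pairs $(i,c)$, so $\Pr[\mathcal C_r\setminus\mathcal F_r]\le R^2(22\gamma+K^{-2})/\ell_r$. On $\mathcal F_r$ we have $n_b^r\le m(\ell_r)$. A union bound over the at most $2\ell_r$ choices of $b$ finishes the proof. ∎

**Hidden Good Arms Keep the Next Round Short.**

**Claim 8.** *For $r\le R-2$, we have $\Pr[\mathcal G_r\setminus\mathcal C_{r+1}]\le16\gamma+K^{-2}$.*

*Proof.* Call this probability $p$, and assume $p>K^{-2}$. Fix an agent $k$ and a step $s\le t_{r+1}\le m(\ell_r)$. Let $\pi$ be the probability that, in step $s$ of round $r+1$, agent $k$ pulls an arm no better than $a(\ell_r)$.

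On $\mathcal G_r\setminus\mathcal C_{r+1}$ this step takes place. Applying Lemma 5 to each of the $\bar\ell_r$ better arms gives
$$p\le\pi+\bar\ell_r\left(e\Pr[P_{k,s}^{r+1}(a(\ell_r))]+K^{-3}\right)\le4\pi+K^{-2}.$$
The second inequality uses the symmetry among the $\bar\ell_r$ arms in the level of $a(\ell_r)$. Summing the regret over $k$ and $s$, we get
$$\frac{\gamma\rho Z}{\Lambda}\ge K\cdot\frac{m(w_r)}2\cdot\frac{\ell_r}{2Z}\cdot\frac{p-K^{-2}}4=\frac{\rho Z}{16\Lambda}(p-K^{-2}).\qquad∎$$

Since $\mathcal C_{R-1}$ is empty, the three claims yield
$$1=\Pr[\text{not }\mathcal C_0]+\sum_{r=0}^{R-2}\Pr[\mathcal C_r\setminus\mathcal C_{r+1}]\le48R^3\gamma+3R^3K^{-2}.$$
The last term is below $1/2$ because $K\ge4^R$. Hence $\gamma\ge1/(96R^3)$, and Theorem 3 follows.

## 4 The Algorithm

Fix $\kappa>1$. In this section and in Appendix D, we set
$$L=20\ln H,\qquad\rho=\max\{K^{1/\kappa},L\},\qquad B=K/\rho .$$
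We rescale the gaps as $u_a=H\Delta_a$ and define
$$U(v)=\{a:u_a\le v\},\qquad G(v)=\sum_{a\in U(v)}u_a .$$
Since $\sum_{a\ne\star}1/u_a<1$, we have $U(1)=\{\star\}$ and $G(v)\le v^2$. Let $u_{(s)}$ be the $s$-th smallest rescaled gap, with $u_{(1)}=0$ and $u_{(s)}=\infty$ for $s>N$. The agents do not know the members of $U(v)$, but they can compute any sum over its gaps.

**Visits.** To *visit* an arm, an agent pulls it repeatedly and obtains fresh rewards $X_1,X_2,\dots$. The visit ends at the first $j$ such that
$$\sum_{i\le j}(\mu_\star-X_i)\ge\frac{jd}2+\frac Ld\quad\text{for some }d\in\{\Delta_a:a\neq\star\},\tag{3}$$
or when the round ends.

**Screening.** Let $n(v)=\lceil9LH^2/(2v^2)\rceil$. To *screen* a set at $v$, keep each arm that was pulled at least $n(v)$ times in the round just ended and whose first $n(v)$ rewards in that round average at least $\mu_\star-2v/(3H)$. Pulls are ordered by time and then by agent.

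**Scouting.** For an integer $t\ge1$, let $\omega_a=\min\{1,L/(t\Delta_a^2)\}$, with $\omega_\star=1$, and put
$$W_t(U)=\sum_{a\in U}\omega_a,\qquad M_t(U)=\sum_{a\in U}\Delta_a\omega_a .$$
A *scouting round* for $(S,v)$ uses $U=U(v)$. Its length is the least $t$ with
$$t\,M_t(U)/W_t(U)\ge216\rho LH/K.\tag{4}$$
Every agent makes successive visits to independent uniformly random arms of $S$. Afterwards $S$ is screened at $v'=H\sqrt{216LW_t(U)/(Kt)}$, and $v$ is replaced by $\min\{v,v'\}$.

**Descending.** Let $\bar v$ be the value of $v$ after two scouting rounds, and let
$$g(s)=\min\{\bar v,\max\{1,3u_{(s)}\}\}.$$
The procedure $\mathrm{Descend}(Q,v,s)$ repeats the following round while $v>g(s)$, and then returns any arm of $Q$.

- Set $v\leftarrow\max\{g(s),\sqrt{G(v)/(\rho s)}\}$.
- Pull each arm of $Q$ a total of $n(v)$ times, dividing the pulls among the agents and filling the last step arbitrarily.
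- Screen $Q$ at $v$.

---

**Algorithm 1**

1. Set $S\leftarrow I$ and $v\leftarrow3H$.
2. Do twice: if $h(U(v))\le432\rho H/K$, go to Line 5; otherwise run a scouting round.
3. Set $\bar v\leftarrow v$. If $\bar v\le1$, go to Line 5.
4. Run one of two variants.
   - **Variant A.** Set $S\leftarrow\{\mathrm{Descend}(S,\bar v,1)\}$.
   - **Variant B** (for $\kappa\ge2$). Let $J=\lceil\log\log\kappa\rceil$ and $\kappa_j=\kappa^{2^{-j}}$. Let $s_0=1$, $s_{J+1}=K$, and $s_j=\lceil K^{1/\kappa_j}\rceil$ for $1\le j\le J$. Choose any arm of $S$ as the *default arm*. For $j=J,\dots,0$, put $(s',s)=(s_{j+1},s_j)$ and, unless $g(s)=\bar v$, run this *stage*:
     - (a) Let $v_0=\sqrt{Bg(s')}$. In a round of $n(v_0)$ steps, each arm of $S$ is visited once, by its own agent. All other pulls go to the default arm.
     - (b) Screen a copy of $S$ at $v_0$. Put each survivor into a new set $Q$ independently with probability $\min\{1,L/s\}$.
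     - (c) Make $\mathrm{Descend}(Q,v_0,s)$ the default arm.

     After the last stage, let $S$ consist of the default arm.
5. In the last round, each agent visits all $N$ arms in cyclic order, beginning with those in $S$.

---

The algorithm does not use $T$ and simply stops when time runs out. The next theorem is proved in Appendix D.

**Theorem 9.** *For every input and every $T$, Algorithm 1 has expected regret $O(\kappa^2K^{1/\kappa}H\log^3H)$. Variant A uses at most $\lceil2\kappa\rceil$ rounds. Variant B uses at most $F(\kappa)+5\log\log\kappa+15$ rounds.*

We now compare the upper and lower bounds.

*Proof of Theorem 2.* Theorem 9 gives the upper bounds. The input in Theorem 3 has $\log H=O(\log K)$. Letting $K\to\infty$ shows that $R=R^*(\kappa)$ satisfies $R\ge3$ and $z_{R-2}\ge\kappa$. Lemma 4 then gives the general lower bound. For $R\le6$ we have $z_{R-2}=R/2$. So $R\ge\min\{\lceil2\kappa\rceil,7\}$, which equals $\lceil2\kappa\rceil$ when $\kappa\le7/2$. ∎

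For regret $\tilde O(H)$, take $\kappa=\log K/\log\log K$ in Theorem 9. Theorem 3 and $z_{R-2}\le R$ show that $\Omega(\log K/\log\log K)$ rounds are also necessary.

**Corollary 10.** *Fix $R\ge3$. For all large $K$ there are a horizon and an input with $\log H=O(\log K)$ on which an $R$-round algorithm has regret $\tilde O(K^{2/R}H)$, while every $R$-round batched algorithm and every algorithm without communication has regret $\Omega(KH)$.*

*Proof.* Take the input of Theorem 3 for $K'=K^{2R}$ agents and a sufficiently long horizon. Let $H'=K'+h(I)\ge H$. A batched algorithm can be run by $K'$ agents with extra regret at most $RK'\le RH'$. Its regret is therefore at least $\Omega(K^2H'/\log^2K)-RH'=\Omega(KH)$. Fact 1 handles algorithms without communication, since $h(I)\ge H/2$. Variant A with $\kappa=R/2$ gives the upper bound. ∎

## 5 Concluding Remarks

The cost of few rounds has two sources. Not knowing the means makes the cost grow with $T$, as Karpov and Zhang showed. Sorting many arms at many scales has a cost that remains when the means are known, and we have shown that this cost is governed by $K$.

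The exact exponent for $R\ge7$ remains open. For $R=7$ our bounds are $5/18$ and $2/7$. It would also be interesting to determine how little knowledge of the means suffices for the upper bound.

---

## Appendix A: Mathematical Tools

Besides Wald's identity and Pinsker's inequality, we use the following standard facts.

**Hoeffding's inequality, maximal form.** Let $Y_j$ be a martingale with $Y_0=0$ whose increments lie, conditionally, in intervals of length $c$. For $\theta,y>0$,
$$\Pr\left[\exists j:\ \theta Y_j-j\theta^2c^2/8\ge y\right]\le e^{-y},\qquad\Pr\Big[\max_{j\le n}Y_j\ge y\Big]\le e^{-2y^2/(nc^2)}.$$

**Chernoff's bound.** A binomial variable with mean at least $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$.

**Bernoulli likelihoods.** For means $p,q\in[1/4,3/4]$, the KL divergence is at most $6(p-q)^2$. The log-likelihood ratio of one sample is at most $4|p-q|$ in absolute value.

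## Appendix B: Proof of Fact 1

Fix $a\ne\star$ and let $m=\lceil1/(96\Delta_a^2)\rceil$. Let $E_a$ be the event that $a$ is the first of the two arms $a,\star$ to be selected for the $m$-th time, and define $E_\star$ likewise. The run up to that selection contains at most $2(m-1)$ rewards of these arms. Exchanging the two arms therefore changes its law by at most $1/8$ in KL divergence. Symmetry and Pinsker's inequality give $\Pr[E_\star]\le\Pr[E_a]+1/4$.

If $\Pr[E_a]\ge1/4$ for every $a$, the regret is $\Omega(h(I))$. Otherwise, for some $a$, neither event occurs with probability at least $1/4$. The regret is then at least $\frac14(T-m)\min_{b\neq\star}\Delta_b$, which exceeds $h(I)$ for large $T$.

For the second statement, one agent can simulate $K$ communicating agents. Without communication, the bound applies to each agent separately. ∎

## Appendix C: Proof of Lemma 4

Let $\psi(\kappa)=\log\log\max\{\kappa,2\}$ and $E(\kappa)=F(\kappa)-\kappa$. The function $E$ is increasing, and
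$$F(\kappa)=\kappa+2\sqrt\kappa-2+E(\sqrt\kappa).$$
Since $\sqrt x-1\le(x-1)/2$, we have $F(4)\le8$. So the lemma holds when $\kappa\le4$, which covers $r=0$.

We now induct on $r$, with $\kappa>4$. Let $i$ attain the maximum in (1), and put $z=z_i$. If $z\ge\kappa$, the hypothesis for $i$ suffices. Otherwise $r\ge i-2+\kappa+\kappa/z$ and $i\ge F(z)-\psi(z)-8$. Together these give
$$r\ge F(\kappa)+\Gamma-\psi(z)-8,\qquad\Gamma=\big(z+\kappa/z-2\sqrt\kappa\big)+\big(E(z)-E(\sqrt\kappa)\big).$$
If $z\ge\sqrt\kappa$, then $\Gamma\ge0$ and $\psi(z)\le\psi(\kappa)$, and we are done.

Otherwise write $z=\sqrt\kappa\,e^{-\theta}$ with $\theta>0$. Then
$$\Gamma=2\sqrt\kappa(\cosh\theta-1)-2\sum_{j\ge1}\kappa^{2^{-j-1}}\big(1-e^{-\theta2^{-j}}\big)\ge\sqrt\kappa\,\theta^2-2\kappa^{1/4}\theta\ge-1 .$$
In this case $\psi(z)\le\psi(\sqrt\kappa)=\psi(\kappa)-1$, which completes the induction. ∎

## Appendix D: Proof of Theorem 9

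Note that $N,K\le H$, that $\rho\ge L\ge18$, and that $Ne^{-L}\le H^{-19}$.

**Visits.** Let $\tau_a$ be the length of a visit to $a$ that is not cut off by the end of a round.

**Lemma 11.** *For $a\ne\star$, we have $\mathbb E\tau_a\le3L/\Delta_a^2$ and $\Pr[\tau_a\le L/(2\Delta_a^2)]\le Ne^{-L}$. Also $\Pr[\tau_\star<\infty]\le Ne^{-L}$.*

*Proof.* Let $Y_j$ be the left side of (3). The walk $Y_j-j\Delta_a/2$ has drift $\Delta_a/2$ and is at most $L/\Delta_a+1$ for $j\le\tau_a$. Optional stopping at $\min\{\tau_a,n\}$, with $n\to\infty$, gives $\mathbb E\tau_a\le2L/\Delta_a^2+2/\Delta_a\le3L/\Delta_a^2$.

If $j\le L/(2\Delta_a^2)$, or if $a=\star$, then $j\Delta_a\le\sqrt{jL/2}\le jd/4+L/(2d)$ for every $d>0$. Stopping at such a $j$ thus requires $Y_j-j\Delta_a\ge jd/4+L/(2d)$ for one of at most $N$ values of $d$. For each $d$, Hoeffding's inequality with $\theta=2d$ bounds the probability that this ever happens by $e^{-L}$. ∎

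**Failures.** A screening at $v$ *fails* if it drops an arm with $u_a\le v/3$ or keeps one with $u_a>v$. The rewards of an arm in a round can be read from an i.i.d. sequence. The first $n(v)$ entries average within $v/(3H)$ of the mean, except with probability $2e^{-L}$. Hence the failure probability is at most $2Ne^{-L}$, plus the probability that some screened arm with $u_a\le v/3$ gets fewer than $n(v)$ pulls.

Until a screening fails, Line 2 maintains
$$U(v/3)\subseteq S\subseteq U(v).\tag{5}$$

**Scouting Rounds.**

**Lemma 12.** *Suppose (5) holds and $U=U(v)$ has $h(U)>432\rho H/K$. Then the scouting round has length $t\le\lceil LH^3\rceil$, expected regret $O(\rho LH)$, and failure probability $O(H^{-19})$. Moreover,*
$$|U(\min\{v,v'\})|\le B,\qquad v'\le\sqrt{K|U|}/\rho .$$

*Proof. Length.* Let $\Phi(t)$ be the left side of (4). At $t=\lceil LH^3\rceil$, every $a\neq\star$ has $\omega_a\le1/H$. So $W_t(U)\le2$ and $\Phi(t)\ge Lh(U)/2$, and (4) holds. Also $\Phi(1)\le1$, and $\Phi(t)\le4\Phi(t-1)$ for $t\ge2$. The chosen $t$ therefore satisfies $K\Phi(t)=O(\rho LH)$.

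*Progress.* Write $W=W_t(U)$, $M=M_t(U)$, $w=\sqrt{L/t}$ and $\delta=v'/H$. Then $\delta^2=216w^2W/K$, and (4) says $M\ge\rho H\delta^2$.

Since $\Delta_a\omega_a\le w^2/\Delta_a$, we have $M\le w^2H$. Hence $\delta^2\le w^2/\rho$ and $W\le B/216$. Every arm with $\Delta_a\le\delta$ has $\omega_a=1$, so $U$ contains at most $W\le B$ such arms.

Since also $\Delta_a\omega_a\le w\sqrt{\omega_a}$, the Cauchy–Schwarz inequality gives
$$\rho H\delta^2\le M\le w\sqrt{|U|W}\le\delta\sqrt{K|U|}.$$
This is the bound on $v'$.

*Regret.* The visits of one agent form an i.i.d. sequence of arms $a_i$ and lengths $\tau_i$. Lemma 11 gives
$$t\omega_a/4\le\mathbb E\min\{\tau_a,t\}\le3t\omega_a .\tag{6}$$
Let $V\le t$ be the number of visits begun in the round. We have $\sum_{i\le V}\min\{\tau_i,t\}\le2t$, so Wald's identity gives $\mathbb EV\le8|S|/W_t(S)$. A second application bounds the agent's expected regret by $24tM_t(S)/W_t(S)$.

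The ratio $M_t/W_t$ is a weighted average of gaps. By (5), each gap in $U\setminus S$ is at least one third of this average over $S$. Thus $M_t(S)/W_t(S)\le3M/W$, and the total regret is at most $72K\Phi(t)$.

*Failure probability.* Fix $a\in S$ with $u_a\le v'/3$. Then $\Delta_a\le w$, so $\Pr[\tau_a>t/2]\ge1/2$. For one agent, consider the events
$$E_i=\{\tau_1+\dots+\tau_{i-1}\le t/2,\ \ a_i=a,\ \ \tau_i>t/2\}.$$
They are disjoint, and each gives $a$ at least $t/2$ pulls in the round.

Let $V'$ be the first $i$ with $\tau_1+\dots+\tau_i>t/2$. Wald's identity and (6) give $\mathbb EV'\ge|S|/(6W)$. Therefore
$$\sum_i\Pr[E_i]\ge\frac{\mathbb EV'}{2|S|}\ge\frac1{12W}.$$
The agents are independent. Except with probability $e^{-K/(96W)}\le e^{-L}$, at least $K/(24W)$ of them each give $a$ at least $t/2$ pulls. Then $a$ has at least $\lceil Kt/(48W)\rceil=n(v')$ pulls. A union bound over $a$ finishes the proof. ∎

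Applying Lemma 12 twice shows that at Line 3,
$$|U(\bar v)|\le B,\qquad\bar v\le K/\rho^{3/2}\le B.\tag{7}$$

**Correctness of Line 4.** Here $\bar v>1$, so $g(1)=1$. Without failures, Variant A keeps $\star$ and ends with a subset of $U(1)=\{\star\}$.

For Variant B, we show that after the iteration $(s',s)$ the default arm has $u_a\le g(s)$. The initial default arm has $u_a\le\bar v=g(K)$, by (7). If $g(s)=\bar v$, there is nothing to prove.

Otherwise the $s$ best arms have $u_a\le g(s)/3\le\bar v/3$, so they lie in $S$ by (5). All thresholds in the stage are at least $g(s)$, since $v_0\ge g(s')\ge g(s)$. Step (a) has enough agents by (7). By Lemma 11, it gives $n(v_0)$ pulls to every arm of $S$ with $u_a\le v_0/3$, except with probability $N^2e^{-L}$.

Step (b) misses all of the $s$ best arms with probability at most $e^{-L}$, and we count this as a failure too. Without failures, one of these arms stays in $Q$ throughout. The last threshold is $g(s)$, so the returned arm has $u_a\le g(s)$. In particular, the final default arm is $\star$.

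**Regret.** All thresholds in Line 4 lie in $[1,H]$, so $n(v)\le5LH^2/v^2$. Consider first the rounds that begin before any failure.

- In step (a), the visits cost at most $3LH$ in expectation. The default arm costs at most $Kn(v_0)g(s')/H\le5\rho LH$.
- Suppose a round of Descend lowers $v$ to $v_1$. Then $Q\subseteq U(v)$, and each arm was sampled with probability at most $L/s$. Since $v_1^2\ge G(v)/(\rho s)$, the expected cost is at most
$$n(v_1)\cdot\frac Ls\cdot\frac{G(v)}H+K\le5\rho L^2H+K .$$

In the last round, each pass through the arms costs an agent at most $3LH$ in expectation. Each visit to $\star$ ends with probability at most $Ne^{-L}$. So the agent's expected regret is at most $6LH$ for any $S$, and at most $3Lh(S)+9LH\cdot Ne^{-L}$ if $\star\in S$. Without failures, every route to Line 5 has $\star\in S$ and $h(S)\le432\rho H/K$. The last round then costs $O(\rho LH)$ in total.

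If a failure makes an instruction impossible to execute, the agents go to Line 5. The thresholds do not depend on the rewards, so the bounds on the number of rounds below hold in every run, and they are $O(\kappa)$. Each round before the last makes $O(LH^4)$ pulls, and some failure occurs with probability $O(\kappa H^{-18})$. Failures thus contribute $O(\kappa^2)$ to the expected regret. Since $\rho\le LK^{1/\kappa}$, the total is $O(\kappa^2K^{1/\kappa}HL^3)$.

**Round Complexity.** Lines 2 and 5 use at most three rounds.

In Variant A, each round of Descend divides $v$ by at least $\sqrt\rho$ or brings it to 1. With $R=\lceil2\kappa\rceil$, Inequality (7) gives $\bar v\le\rho^{(R-3)/2}$. So $R$ rounds suffice in total.

For Variant B we use the following lemma.

**Lemma 13.** *The stage $(s',s)$ takes at most $\log_{\rho s}(9Bs')+3$ rounds.*

*Proof.* Let $\varphi=\rho s$ and $g'=g(s')$, and set
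$$i_1=\lfloor\log_\varphi(9B/g')\rfloor+1,\qquad i_2=\lceil\log_\varphi(g's')\rceil .$$
Suppose Descend has not finished after $i_1+i_2$ rounds. Then $v>1$ throughout, and each round replaces $v^2$ by $G(v)/\varphi\le v^2/\varphi$.

After $i_1$ rounds, $v<g'/3\le u_{(s')}$, where we use $s'\ge2$. From then on $|U(v)|<s'$, so $G(v)\le\Pi(v):=v\min\{v,s'\}$. Since $\Pi(v)\le v^2$, each further round divides $\Pi(v)$ by at least $\varphi$. After $i_2$ such rounds we have $\Pi(v)\le1$, contradicting $v>1$.

Counting step (a), the stage takes at most $i_1+i_2+1\le\log_\varphi(9Bs')+3$ rounds. ∎

We have $\rho s_j\ge K^{1/\kappa_j}$ for $0\le j\le J$, and $18B\le K$. So stage $J$ takes at most $2\kappa_J+3\le7$ rounds. Each stage $j<J$ takes at most
$$\kappa_j(1+1/\kappa_{j+1})+3=\kappa_j+\kappa_{j+1}+3$$
rounds. The total is at most
$$10+3J+\kappa+2\sum_{j=1}^J\kappa_j\le F(\kappa)+5J+10\le F(\kappa)+5\log\log\kappa+15 .\qquad∎$$
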